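# Gossip Online Learning: A Short Proof of the Corrected Dynamic Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the dynamic regret bound in *Gossip Online Learning: Exchanging Local Models to Track Dynamics*, with one necessary correction. The setting is unchanged: convex losses that mix an adversarial part of weight $\beta$ with a stochastic part whose mean is smooth, bounded gradients and iterates, and a symmetric gossip matrix with a spectral gap. The proof applies one telescoping lemma twice and averages the two results.

The bound as printed is false in general, as a two-node example with $\beta$ near $1$ shows. For all parameters, our theorem implies the bound that the original argument yields once an algebraic slip is repaired. We also obtain the printed bound, with its exact constants, whenever the gossip matrix is positive semidefinite or $\beta\le 4/5$.

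## 1 Introduction

For $n$ nodes that play the models $\mathbf x_{i,t}$, the dynamic regret against reference points $\mathbf x_t^*$ is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(\mathbf x_{i,t};\xi_{i,t})-f_{i,t}(\mathbf x_t^*;\xi_{i,t})\big). \tag{1}
$$

Theorem 1 of [GOL, 2019] asserts that the decentralized online gradient method satisfies $\mathcal R_T\le\mathcal B_T$, with $\mathcal B_T$ as in (4) below. Its proof uses six lemmas, two of them imported, along with an auxiliary minimization problem and a tuned parameter.

Our proof starts from the observation that the weights $\beta$ and $1-\beta$ in $\mathcal B_T$ can be read as the weights of a *convex combination of two bounds on the whole regret*. One bound follows the local models and uses no smoothness. The other follows their average. Both come from the same lemma.

The statement itself needs a correction, because the original proof inserts a stray factor $1-\beta$ and the printed inequality can fail (Proposition 1). Under the hypotheses of that proof, collected in Assumption 1, we prove a sharper form of the repaired inequality for all parameters. We also show that the printed inequality can fail only if the gossip matrix has a negative eigenvalue and $\beta>4/5$.

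## 2 Related work

The closest work is [GOL, 2019], and we know of no other proof of its bound. The individual tools used here are standard. Our contribution is the way they are combined, together with the correction.

### 2.1 Decentralized online learning

Zhao et al. [2022], of which [GOL, 2019] appears to be an early draft, bound the dynamic regret of the same algorithm. Their theorem requires every local loss to be smooth and has no weight $\beta$, so it does not contain the result considered here. He et al. [2019] bound the static regret of a push-sum variant.

Telescoping the total squared distance from the nodes to a reference point is a standard argument. Yuan et al. [2024, Eq. (2.6)] present it for gradients evaluated after mixing, and Hu et al. [2026] use it for proximal steps. Hu et al. [2026] also use the familiar one-step recursion for the disagreement, as we do.

In our setting the gradient is evaluated before mixing, which creates a cross term. We absorb it with the usual inequality for averaged operators [Bauschke and Combettes, 2011]. The resulting quantity $1+\lambda_n$ already appears in the step size condition of Yuan et al. [2016]. Combining smoothness with the polarization identity is taken from Lian et al. [2017] and from Lemma 2 of [GOL, 2019].

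### 2.2 Dynamic regret

Zinkevich [2003] bounds the regret of online gradient descent by the path length of the reference points. Our Lemma 1 is his argument with a mixing matrix inserted.

## 3 Notations

We write $|\cdot|$ for the Euclidean norm. A *stack* $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$ consists of $n$ square-integrable random vectors in $\mathbb R^d$. Its average is $\bar{\mathbf y}=\frac1n\sum_i\mathbf y_i$. An $n\times n$ matrix acts on stacks by $(\mathbf A\mathbf Y)_i=\sum_j\mathbf A_{ij}\mathbf y_j$. The inner product of stacks includes the expectation:

$$
\langle\mathbf Y,\mathbf Z\rangle=\frac1n\sum_{i=1}^n\mathbb E\,\mathbf y_i^{\mathrm T}\mathbf z_i,\qquad \|\mathbf Y\|^2=\langle\mathbf Y,\mathbf Y\rangle .
$$

A random vector $\mathbf a$ is identified with the stack $(\mathbf a,\dots,\mathbf a)$, so $\|\mathbf a\|^2=\mathbb E|\mathbf a|^2$. Averaging is the orthogonal projection onto such stacks. Hence

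$$
\langle\mathbf a,\mathbf Y-\bar{\mathbf y}\rangle=0,\qquad \|\bar{\mathbf y}\|\le\|\mathbf Y\|,\qquad\|\mathbf Y-\bar{\mathbf y}\|\le\|\mathbf Y\|. \tag{2}
$$

## 4 Problem formulation

Fix $0<\beta<1$. The loss of node $i$ in round $t$ is

$$
f_{i,t}(\mathbf x;\xi_{i,t})=\beta g_{i,t}(\mathbf x)+(1-\beta)h_t(\mathbf x;\xi_{i,t}).
$$

The samples $\xi_{i,t}$ are independent. The adversarial part $g_{i,t}$ is fixed before the samples of round $t$ are drawn. The mean $H_t(\mathbf x)=\mathbb E\,h_t(\mathbf x;\xi_{i,t})$ is the same at all nodes, and $\mathbb E\,\nabla h_t(\mathbf x;\xi_{i,t})=\nabla H_t(\mathbf x)$. The reference points satisfy $\sum_{t=1}^{T-1}|\mathbf x_{t+1}^*-\mathbf x_t^*|\le M$.

## 5 Algorithm

**Algorithm 1** (DOG, from [GOL, 2019]). Take a learning rate $\eta>0$ and a doubly stochastic matrix $\mathbf W$, and set $\mathbf x_{i,1}=\mathbf 0$. In round $t=1,\dots,T$, each node $i$ does the following.

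1. Play $\mathbf x_{i,t}$.
2. Compute the sub-gradient $\mathbf u_{i,t}=\beta\,\partial g_{i,t}(\mathbf x_{i,t})+(1-\beta)\nabla h_t(\mathbf x_{i,t};\xi_{i,t})$ of its loss.
3. Set $\mathbf x_{i,t+1}=\sum_j\mathbf W_{ij}\mathbf x_{j,t}-\eta\,\mathbf u_{i,t}$.

Since $\mathbf W$ preserves averages, the stacks $\mathbf X_t=(\mathbf x_{i,t})_i$ and $\mathbf U_t=(\mathbf u_{i,t})_i$ satisfy

$$
\mathbf X_{t+1}=\mathbf W\mathbf X_t-\eta\mathbf U_t,\qquad\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t-\eta\bar{\mathbf u}_t. \tag{3}
$$

## 6 Theoretical analysis

**Assumption 1.** *The following hold for all $i$, $t$ and $\mathbf x$.*

- *$|\partial g_{i,t}(\mathbf x)|^2\le G$, $\ \mathbb E|\nabla h_t(\mathbf x;\xi_{i,t})|^2\le G$, and $\mathbb E|\nabla h_t(\mathbf x;\xi_{i,t})-\nabla H_t(\mathbf x)|^2\le\sigma^2$.*
- *$|\bar{\mathbf x}_t|^2\le R$ and $|\mathbf x_t^*|^2\le R$.*
- *$f_{i,t}(\cdot\,;\xi_{i,t})$ is convex, and $\nabla H_t$ is $L$-Lipschitz.*
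- *$\mathbf W$ is symmetric with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^{\mathrm T}\|_{\mathrm{op}}<1$.*

These hypotheses and those of Section 4 are the ones used in the original proof. The second item is the consequence of the diameter condition $|\mathbf x-\mathbf y|^2\le R$ that it needs. The fourth enters through its Lemmas 5 and 6, where $\rho$ is written as $\max\{|\lambda_2|,|\lambda_n|\}$. Neither $g_{i,t}$ nor $H_t$ has to be convex, and $g_{i,t}$ may be non-smooth.

### 6.1 Main results

The constants and the bound printed in [GOL, 2019] are

$$
C_0=\frac1{\sqrt{\beta^2+\eta}}+4,\qquad C_1=\frac{\beta+\sqrt{\beta^2+\eta}}{2\eta}+L+2\eta L^2+C_0(1-\beta)^2L^2\eta,
$$

$$
\begin{aligned}
\mathcal B_T={}&\eta T\big(n\beta G+(1-\beta)\sigma^2\big)+n(1-\beta)C_0\,\mathbb E\sum_{t=1}^T\big(H_t(\bar{\mathbf x}_t)-H_t(\bar{\mathbf x}_{t+1})\big)\\
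&+(1-\beta)\frac{nT\eta^2GC_1}{(1-\rho)^2}+n(1-\beta)C_0\Big(4T\beta^2\eta G+\frac{TGL\eta^2}2\Big)+\frac n{2\eta}\big(4\sqrt RM+R\big).
\end{aligned}\tag{4}
$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 with any $\eta>0$ satisfies*

$$
\mathcal R_T\le\mathcal B_T+C_2\,\beta\eta nTG,\qquad\text{where}\quad C_2=-\frac{\lambda_n}{1+\lambda_n}-\frac{(1-\beta)\rho}{(1-\rho)^2}.
$$

**Corollary 1.** *Under Assumption 1, the following hold for any $\eta>0$.*

*(a) For all $\beta\in(0,1)$,*

$$
\mathcal R_T\le\mathcal B_T+\frac{\beta^2\eta nTG}{2(1-\rho)^2}.
$$

*(b) If $\lambda_n\ge0$, or if $\beta\le\max\{\rho,4/5\}$, then $\mathcal R_T\le\mathcal B_T$.*

Some restriction in (b) is unavoidable.

**Proposition 1.** *For every $\rho\in(0,1)$ and $\eta>0$, there is a two-node instance satisfying Assumption 1, with $\lambda_n=-\rho$ and $G=1$, such that*

$$
\lim_{\beta\to1}\lim_{T\to\infty}\frac{\mathcal R_T}{\eta nT}=\frac1{1-\rho},\qquad\lim_{\beta\to1}\lim_{T\to\infty}\frac{\mathcal B_T}{\eta nT}=1 .
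$$

*Thus $\mathcal R_T\le\mathcal B_T$ fails for $\beta$ near $1$ and large $T$, while the bound of Theorem 1 is attained in this limit.*

### 6.2 Connections with the previous results

**The correction.** When [GOL, 2019] adds its estimates of $I_1(t)$ and $I_2(t)$, the coefficient $\beta/(2n\eta)$ from $I_1(t)$ is moved into a bracket multiplied by $1-\beta$. Undoing this adds $\frac{\beta^2}{2\eta}\cdot\frac{nT\eta^2G}{(1-\rho)^2}$ to the final bound. The repaired theorem is therefore exactly Corollary 1(a).

Since $C_2\le\rho/(1-\rho)$, our correction at worst multiplies the term $\eta Tn\beta G$ of (4) by $1/(1-\rho)$. Rates that treat $\rho$ as a constant are unaffected.

**The simplification.** Four changes shorten the argument.

- Averaging two complete regret bounds replaces the decomposition into $I_1,I_2,I_3,J_1,J_2$.
- The vector $\nabla H_t(\bar{\mathbf x}_t)$ is orthogonal to the disagreement, by (2). The original proof estimates this zero term by Young's inequality, which is the source of its tuned parameter $\sqrt{\beta^2+\eta}$.
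- Polarization produces two squares. The original proof keeps $|\nabla H_t(\bar{\mathbf x}_t)|^2$ and must then relate the update to it. We keep the square of the expected average update, which is the quantity that the regret bound needs.
- Expanding one square replaces the auxiliary minimization and its limiting argument. A one-line recursion replaces the three consensus lemmas.

## Appendix

**Proof to Theorem 1:**

*Proof.* Put

$$
\Gamma=\frac{4\sqrt RM+R}{2\eta},\qquad\delta=\frac{\eta\sqrt G}{1-\rho}.
$$

Convexity gives $\mathcal R_T/n\le\sum_t\langle\mathbf U_t,\mathbf X_t-\mathbf x_t^*\rangle$, and the triangle inequality gives $\|\mathbf U_t\|\le\sqrt G$. We apply Lemma 1, proved below, to each recursion in (3).

*First bound.* Lemma 1 with $\mathbf A=\mathbf W$ gives

$$
\frac{\mathcal R_T}n\le\Gamma+\frac{\eta TG}{1+\lambda_n}. \tag{5}
$$

*Second bound.* Let $\mathbf S_t=\mathbf X_t-\bar{\mathbf x}_t$. By (2) and Lemma 1 with $\mathbf A=\mathbf I$,

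$$
\frac{\mathcal R_T}n\le\sum_{t=1}^T\Big(\langle\bar{\mathbf u}_t,\bar{\mathbf x}_t-\mathbf x_t^*\rangle+\langle\mathbf U_t,\mathbf S_t\rangle\Big)\le\Gamma+\sum_{t=1}^T\Big(\frac\eta2\|\bar{\mathbf u}_t\|^2+\langle\mathbf U_t,\mathbf S_t\rangle\Big). \tag{6}
$$

Since $\mathbf S_{t+1}=\mathbf W\mathbf S_t-\eta(\mathbf U_t-\bar{\mathbf u}_t)$ and $\mathbf S_t$ has average zero, $\|\mathbf S_{t+1}\|\le\rho\|\mathbf S_t\|+\eta\sqrt G$. Induction from $\mathbf S_1=\mathbf 0$ gives $\|\mathbf S_t\|\le\delta$.

Let $\mathbf a_t=\nabla H_t(\bar{\mathbf x}_t)$, so $\|\mathbf a_t\|\le\sqrt G$ by Jensen's inequality. Let $\mathbf V_t$ be the conditional mean of $\mathbf U_t$ given the past. Its entries are $\beta\,\partial g_{i,t}(\mathbf x_{i,t})+(1-\beta)\nabla H_t(\mathbf x_{i,t})$, so

$$
\|\mathbf V_t-(1-\beta)\mathbf a_t\|\le\beta\sqrt G+(1-\beta)L\delta. \tag{7}
$$

The two summands on the right of (6) satisfy

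$$
\|\bar{\mathbf u}_t\|^2\overset{①}{\le}\|\bar{\mathbf v}_t\|^2+\frac{\sigma^2}n,\qquad
\langle\mathbf U_t,\mathbf S_t\rangle\overset{②}{=}\langle\mathbf V_t-(1-\beta)\mathbf a_t,\mathbf S_t\rangle\le\beta\sqrt G\delta+L\delta^2. \tag{8}
$$

For ①, the vectors $\mathbf u_{i,t}-\mathbf v_{i,t}$ are independent and centered given the past, each with second moment at most $\sigma^2$. For ②, $\mathbf S_t$ is determined by the past and is orthogonal to $\mathbf a_t$ by (2).

It remains to bound $\|\bar{\mathbf v}_t\|^2$. By (2) and (7),

$$
\|\bar{\mathbf v}_t-\mathbf a_t\|^2\le\big(2\beta\sqrt G+(1-\beta)L\delta\big)^2\le K:=8\beta^2G+2(1-\beta)^2L^2\delta^2 .
$$

Define $Q_t=\mathbb E\big(H_t(\bar{\mathbf x}_t)-H_t(\bar{\mathbf x}_{t+1})\big)+\frac12GL\eta^2+\frac12\eta K$. Then

$$
Q_t\overset{③}{\ge}\eta\langle\mathbf a_t,\bar{\mathbf v}_t\rangle+\frac\eta2K\overset{④}{\ge}\frac\eta2\|\bar{\mathbf v}_t\|^2\ge0. \tag{9}
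$$

Here ③ is the expectation of the smoothness inequality $H_t(\bar{\mathbf x}_{t+1})\le H_t(\bar{\mathbf x}_t)-\eta\,\mathbf a_t^{\mathrm T}\bar{\mathbf u}_t+\frac12L\eta^2|\bar{\mathbf u}_t|^2$, together with $\|\bar{\mathbf u}_t\|^2\le G$. Step ④ uses $2\langle\mathbf a_t,\bar{\mathbf v}_t\rangle+\|\bar{\mathbf v}_t-\mathbf a_t\|^2=\|\bar{\mathbf v}_t\|^2+\|\mathbf a_t\|^2$.

Substituting (8) and (9) into (6) gives

$$
\frac{\mathcal R_T}n\le\Gamma+\frac{\eta T\sigma^2}{2n}+\sum_{t=1}^TQ_t+T\big(\beta\sqrt G\delta+L\delta^2\big). \tag{10}
$$

*Averaging.* In the present notation, definition (4) reads

$$
\frac{\mathcal B_T}n=\Gamma+\beta\eta TG+(1-\beta)\left[\frac{\eta T\sigma^2}n+C_0\sum_{t=1}^TQ_t+T\delta^2\Big(\frac{\beta+\sqrt{\beta^2+\eta}}{2\eta}+L+2\eta L^2\Big)\right].
$$

The last parenthesis is at least $\beta/\eta+L$. Subtract this identity from $\beta\cdot(5)+(1-\beta)\cdot(10)$, and use $\sqrt G\delta-\delta^2/\eta=-\eta G\rho/(1-\rho)^2$. The result is

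$$
\frac{\mathcal R_T-\mathcal B_T}n\le C_2\,\beta\eta TG-(1-\beta)(C_0-1)\sum_{t=1}^TQ_t. \tag{11}
$$

Since $C_0\ge4$ and $Q_t\ge0$, the theorem follows. □

**Lemma 1.** *Let $\mathbf A$ be symmetric and doubly stochastic, with least eigenvalue $\lambda>-1$. Let the stacks $\mathbf Z_t,\mathbf P_t$ satisfy $\mathbf Z_1=\mathbf 0$ and $\mathbf Z_{t+1}=\mathbf A\mathbf Z_t-\eta\mathbf P_t$. Suppose that $|\bar{\mathbf z}_t|^2\le R$ and $|\mathbf x_t^*|^2\le R$ for $t\le T$, and that the reference points have path length at most $M$. Then*

$$
\sum_{t=1}^T\langle\mathbf P_t,\mathbf Z_t-\mathbf x_t^*\rangle\le\frac{4\sqrt RM+R}{2\eta}+\frac\eta{1+\lambda}\sum_{t=1}^T\|\mathbf P_t\|^2 .
$$

*Proof.* Let $c=\frac{1-\lambda}{1+\lambda}$. Every eigenvalue $\mu$ of $\mathbf A$ lies in $[\lambda,1]$, so $(1-\mu)^2\le c(1-\mu^2)$. Hence every stack $\mathbf Y$ satisfies

$$
\|\mathbf Y-\mathbf A\mathbf Y\|^2\le c\big(\|\mathbf Y\|^2-\|\mathbf A\mathbf Y\|^2\big). \tag{12}
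$$

Take $\mathbf Y=\mathbf Z_t-\mathbf x_t^*$, so that $\mathbf Z_{t+1}-\mathbf x_t^*=\mathbf A\mathbf Y-\eta\mathbf P_t$. Then

$$
\begin{aligned}
2\eta\langle\mathbf P_t,\mathbf Y\rangle+\|\mathbf Z_{t+1}-\mathbf x_t^*\|^2&=\|\mathbf A\mathbf Y\|^2+\eta^2\|\mathbf P_t\|^2+2\eta\langle\mathbf P_t,\mathbf Y-\mathbf A\mathbf Y\rangle\\
&\overset{①}{\le}\|\mathbf Z_t-\mathbf x_t^*\|^2+(1+c)\eta^2\|\mathbf P_t\|^2 .
\end{aligned}
$$

For ①, Cauchy–Schwarz, (12) and $2ab\le a^2+b^2$ bound the cross term by $c\eta^2\|\mathbf P_t\|^2+\|\mathbf Y\|^2-\|\mathbf A\mathbf Y\|^2$.

Now sum over $t$. By (2), the distances contribute

$$
\begin{aligned}
\sum_{t=1}^T\big(\|\mathbf Z_t-\mathbf x_t^*\|^2-\|\mathbf Z_{t+1}-\mathbf x_t^*\|^2\big)&\le\|\mathbf x_1^*\|^2+\sum_{t=2}^T\langle\mathbf x_t^*-\mathbf x_{t-1}^*,\ \mathbf x_t^*+\mathbf x_{t-1}^*-2\bar{\mathbf z}_t\rangle\\
&\le R+4\sqrt RM .
\end{aligned}
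$$

Divide by $2\eta$ and use $1+c=2/(1+\lambda)$. □

**Proof to Corollary 1:**

*Proof.* Since $\lambda_n\ge-\rho$,

$$
C_2\le\frac{\rho}{1-\rho}-\frac{(1-\beta)\rho}{(1-\rho)^2}=\frac{\rho(\beta-\rho)}{(1-\rho)^2}. \tag{13}
$$

Part (a) follows from $\rho(\beta-\rho)\le\beta^2/4\le\beta/2$. If $\lambda_n\ge0$ or $\beta\le\rho$, then $C_2\le0$, which proves (b) in these cases.

Suppose now that $\beta\le4/5$, so that $\beta\le24(1-\beta)^2$. Applying $4ab\le(a+b)^2$ to $a=(1-\beta)\rho$ and $b=\beta-\rho$ in (13) gives

$$
C_2\le\frac{\beta^2}{4(1-\beta)}\le6\beta(1-\beta).
$$

Also $\langle\mathbf a_t,\bar{\mathbf v}_t\rangle\ge-\frac14\|\bar{\mathbf v}_t-\mathbf a_t\|^2\ge-K/4$, so the first inequality of (9) gives $Q_t\ge\eta K/4\ge2\eta\beta^2G$. As $C_0-1\ge3$, the right side of (11) is at most zero. □

**Proof to Proposition 1:**

*Proof.* Take $n=2$, $d=1$, and

$$
\mathbf W=\frac12\begin{pmatrix}1-\rho&1+\rho\\1+\rho&1-\rho\end{pmatrix},\qquad g_{i,t}(x)=(-1)^{i+t}x,\qquad h_t=0,\qquad x_t^*=0 .
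$$

Then $\lambda_2=-\rho$, $G=1$ and $\sigma=L=M=0$. By induction, $x_{i,t}=(-1)^{i+t}z_t$, where $z_1=0$ and $z_{t+1}=\rho z_t+\eta\beta$. Thus $z_t$ increases to $\eta\beta/(1-\rho)$.

Set $R=4\eta^2/(1-\rho)^2$. For every $T$ and $\beta$, all iterates and reference points lie in an interval of length $\sqrt R$ that contains $0$. So Assumption 1 holds, and these points also satisfy the original diameter condition.

The regret is $2\beta\sum_tz_t$. As $T\to\infty$,

$$
\frac{\mathcal R_T}{2\eta T}\to\frac{\beta^2}{1-\rho},\qquad\frac{\mathcal B_T}{2\eta T}\to\beta+(1-\beta)\left(\frac{\beta+\sqrt{\beta^2+\eta}}{2(1-\rho)^2}+4\beta^2C_0\right).
$$

Letting $\beta\to1$ gives the stated limits. Finally $1+C_2\to1/(1-\rho)$, so the bound of Theorem 1 has the same limit as the regret. □

For example, with $\rho=1/2$, $\beta=0.99$ and $\eta=0.01$, the two limits in $T$ are about $1.96$ and $1.23$.

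**Remark.** Symmetry of $\mathbf W$ is needed only for (12). Let $\mathbf W$ be any doubly stochastic matrix with $\rho<1$, and put $\mathbf S=\mathbf Y-\bar{\mathbf y}$. Then $\|\mathbf W\mathbf S\|\le\rho\|\mathbf S\|$, so

$$
\|\mathbf Y-\mathbf W\mathbf Y\|^2\le\big(\|\mathbf S\|+\|\mathbf W\mathbf S\|\big)^2\le\frac{1+\rho}{1-\rho}\big(\|\mathbf S\|^2-\|\mathbf W\mathbf S\|^2\big)=\frac{1+\rho}{1-\rho}\big(\|\mathbf Y\|^2-\|\mathbf W\mathbf Y\|^2\big).
$$

Hence Theorem 1 and Corollary 1 also hold without symmetry, with $-\rho$ in place of $\lambda_n$.
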